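\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\newcommand{\rd}{{\rm d}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\mm}{{\mathfrak m}}
\newcommand{\LL}{{\mathcal L}}
\newcommand{\FF}{{\mathcal F}}
\newcommand{\nn}{{\mathsf n}}
\newcommand{\OX}{{\overline X}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\arsinh}{arsinh}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assum}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Rescaled CBO without additive noise]{Sharp long-time convergence rate for the rescaled Consensus-Based Optimization without additive noise}
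\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Without additive noise, the mean-field equation of the rescaled Consensus-Based Optimization (CBO) has a single invariant measure, the Dirac mass at the origin, whatever the objective. We prove that a swarm of $N$ particles nevertheless locates the global minimizer and keeps it for a time $\exp(N^b)$, because the sampling error of the consensus point replaces the missing noise. At low temperature the largest error over this period is exactly $N^{-\gamma+o(1)}$, with $\gamma=d^{-1}(3/2+\lambda/\sigma^2)^{-2}$. The same exponent governs the mean-field limit. No relation between the drift $\lambda$ and the noise $\sigma$ is needed, and the rescaling parameter is independent of the temperature. We also show that the stretched-exponential time scale cannot be improved in general.
\end{abstract}

\maketitle

\section{Introduction}

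Consensus-Based Optimization (CBO) \cite{PTTM,CCTT} searches for the global minimizer $x^*$ of a nonconvex function $f:\RR^d\to\RR$ with a swarm of interacting particles, using only values of $f$. Its noise is proportional to the distance from the point that attracts the swarm. This lets the swarm concentrate, but it also switches off exploration. Whether a finite swarm with such a noise can be trusted over a long run is a basic question about the method.

We answer it for the \emph{rescaled} CBO \cite{HHKK,HKself,HK}, in the form simulated by Huang and Kouhkouh in \cite[Figure 1]{HK}:
\begin{equation}\label{CBO}
\rd X^i_t=-\lambda(X^i_t-\kappa\,\mm_t)\,\rd t+\sigma D(X^i_t-\kappa\,\mm_t)\,\rd B^i_t,\qquad i\in[N]:=\{1,\dots,N\}.
\end{equation}
Here $\lambda,\sigma>0$, $\kappa\in(0,1)$, and $D(x)={\rm diag}(|x_1|,\dots,|x_d|)$ is the anisotropic noise of \cite{CJLZ}. The $B^i$ are independent Brownian motions, and the initial positions are i.i.d.\ with law $\rho_0$. The consensus point at inverse temperature $\alpha$ is
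\[
\mm_t:=\mm_\alpha\Big(\frac1N\sum_{i\in[N]}\bm\delta_{X^i_t}\Big),\qquad
\mm_\alpha(\rho):=\frac{\int x\,e^{-\alpha f(x)}\rho(\rd x)}{\int e^{-\alpha f(x)}\rho(\rd x)}.
\]
The swarm is meant to gather at $\kappa x^*$, and the algorithm returns $(\kappa N)^{-1}\sum_iX^i_t$. The general model of \cite{HK} has $\delta I_d+D$ in place of $D$, with $\delta\ge0$. Thus \eqref{CBO} is the case $\delta=0$.

\subsection{Related results}

For the standard CBO ($\kappa=1$), quantitative mean-field limits and particle convergence on a finite horizon are proved in \cite{FKR,GHV,BRV}. Uniform-in-time mean-field limits are known when $\sigma$ is exponentially small in $\alpha$ \cite{GHKV}, and for truncated, regularized and kinetic variants \cite{BEZ,CLS,HHK}.

For the rescaled model, \cite{HK} gives a mean-square error $O(1/N)$ uniformly in time. It requires $\lambda$ to be large compared with $\sigma^2$, and $\kappa$ to lie below a threshold that depends on $\alpha$. Convergence of the mean-field dynamics to $x^*$ is the subject of \cite{HKS}, where $\delta>0$ is essential. The long-time convergence theorems of \cite{FHKM} (mean field) and \cite{BDP} (finitely many particles, clipped consensus point) also rely on an additive noise. For $\delta=0$, successful runs are reported in \cite[Figure 1]{HK} and \cite[Table 1]{HKS}. We know of no result that accounts for them.

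Some ingredients below have earlier sources. Bounding the mass near $x^*$ with a bump function and then applying a quantitative Laplace principle is the method of \cite{FKR}. Our local barriers are of the kind familiar from the theory of nondivergence equations \cite{KS}. At the level of the PDE, the regularizing effect of a moving degeneracy point is discussed in \cite{Sun}.

\subsection{A key observation}\label{sec:key}

Invariant measures cannot explain those experiments. Let $\rho$ be invariant for the mean-field version of \eqref{CBO}, and put $y=\kappa\,\mm_\alpha(\rho)$. Each coordinate of $X_t-y$ is a geometric Brownian motion tending to zero. Hence $\rho=\bm\delta_y$, so $y=\kappa y$ and $\rho=\bm\delta_0$. In fact, under the parameter restrictions of \cite{HK}, the system \eqref{CBO} converges exponentially fast to the origin (Remark \ref{rem:HK}).

The difficulty is that the swarm gathers at $\kappa x^*$, whereas $\mm_t\approx x^*$ requires particles near $x^*$. Take $\sigma=1$ and set $\nu=\lambda+\frac12$, $\chi=\nu^2/2$. If $\mm_t$ were exactly $x^*$, the number $n$ of particles near $x^*$ would decay roughly like $Ne^{-d\chi t}$. None would remain after a time of order $\log N$.

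Our observation is that this loss corrects itself. At low temperature $\mm_t$ follows the best particle, so it fluctuates rapidly around $x^*$ with amplitude $\zeta\approx n^{-1/d}$. The particles gathered at $\kappa x^*$ feel these fluctuations as an additive noise of size $\zeta$. The multiplicative noise amplifies it and carries a few of them back to $x^*$.

This picture predicts the rate. While $n$ decays, $\zeta$ grows like $e^{\chi t}$. Measured in units of $\zeta$, a coordinate has logarithmic drift $-(\nu+\chi)$, and so a power tail of exponent $\theta=2(\nu+\chi)$. About $N\zeta^{d\theta}$ particles are therefore sent back. The decay should stop when
\[
N\zeta^{d\theta}=\zeta^{-d},\qquad\text{that is,}\qquad \zeta=N^{-1/(d(1+\nu)^2)}.
\]

\subsection{Main contribution}

We prove this prediction. Let $f$ grow like $|x-x^*|^q$ near $x^*$, and put
\begin{equation}\label{gamma}
\gamma:=\frac1d\Big(\frac32+\frac\lambda{\sigma^2}\Big)^{-2}.
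\end{equation}
Theorem \ref{thm:main} states that, under Assumption \ref{assum}, for each $\varepsilon>0$ there is $b>0$ such that
\[
N^{-\gamma-\varepsilon}\ \le\sup_{2/\sigma^2\le t\le\exp(N^b)}|\mm_t-x^*|\ \le\ N^{-\gamma+\varepsilon}
\]
with probability tending to one, uniformly in $\alpha\ge N^{q/d}$. A polynomial upper bound holds as soon as $\alpha$ exceeds some positive power of $N$. All $\lambda,\sigma>0$ are allowed. If $x^*\in\supp\rho_0$, so are all $\kappa\in(0,1)$. If $f$ is coercive and $\kappa$ is small, independently of $\alpha$, no initial mass near $x^*$ is needed.

Corollary \ref{cor:MF} shows that $\gamma$ is also the exact exponent of the zero-temperature mean-field limit on the same horizon. Theorem \ref{thm:life} shows, for a class of objectives containing the Rastrigin function, that the swarm eventually falls to the origin, and that the horizon is of the right type.

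The proofs use no Lipschitz estimate for $\mm_\alpha$. We treat the error of the consensus point as an arbitrary adapted input and count particles. The main step is a \emph{lower} bound on the fluctuations of this error.

\section{Sharp long-time estimate}

\begin{assum}\label{assum}
The objective and the initial law satisfy the following.
\begin{enumerate}
\item $f$ is locally Lipschitz, no coordinate of $x^*$ is zero, and for some $q\ge1$ and $c_1,c_2>0$,
\begin{align*}
f(x)-f(x^*)&\ge c_1(1\wedge|x-x^*|)^q&&\text{for all }x,\\
f(x)-f(x^*)&\le c_2|x-x^*|^q&&\text{for }|x-x^*|\le1.
\end{align*}
\item $\rho_0$ has finite moments of all orders, and one of the following holds:
\begin{enumerate}
\item $x^*\in\supp\rho_0$, and $\kappa\in(0,1)$ is arbitrary;
\item $f(x)\to\infty$ as $|x|\to\infty$, some point $x^0\in\supp\rho_0$ lies in the same open orthant as $x^*$, and $0<\kappa\le\kappa_0$.
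\end{enumerate}
\end{enumerate}
\end{assum}

The threshold in (b) is explicit. Let $a_0=\frac13\min_k(|x^0_k|\wedge|x^*_k|)$, let $F$ be the maximum of $f$ within distance $a_0$ of the segment $[x^0,x^*]$, and let $R_0=\max\{|x|:f(x)\le F+1\}$. Then $\kappa_0:=a_0/(R_0+1)$. Generic translates of the Ackley function ($q=1$) and the Rastrigin function ($q=2$) satisfy (1). The coefficients of \eqref{CBO} are locally Lipschitz and $|\mm_t|\le\max_i|X^i_t|$, so there is a unique global strong solution. We write $(\FF_t)$ for the filtration.

\medskip\noindent\textbf{Normalization.}
Rescaling time, and multiplying the coordinates by nonzero constants, preserve the form of \eqref{CBO} and of Assumption \ref{assum}(1). In the auxiliary statements and all the proofs of this section we therefore take $\sigma=1$ and $(1-\kappa)x^*=\mathbf 1:=(1,\dots,1)$. Put
\[
Y^i=X^i-\kappa x^*,\qquad z^i=X^i-x^*=Y^i-\mathbf 1,\qquad u=\kappa(\mm-x^*).
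\]
Absorbing signs into the noise gives independent real Brownian motions $W^i_k$ with
\begin{equation}\label{Y}
\rd Y^i_{t,k}=-\lambda(Y^i_{t,k}-u_{t,k})\,\rd t+(Y^i_{t,k}-u_{t,k})\,\rd W^i_{t,k}.
\end{equation}
We denote by $\LL\phi$ the drift of a quantity $\phi$ given by It\^o's formula, time derivative included, and we set $\la y\ra=\sqrt{1+y^2}$ for $y\in\RR$. Fix $g\in(0,\gamma]$, assume $\alpha\ge N^{2qg}$, and let
\[
\nu=\lambda+\tfrac12,\quad\chi=\tfrac12\nu^2,\quad\theta=\nu(2+\nu),\quad g_1=2g\,\frac{1+\nu}{2+\nu}\in(g,2g),\quad L=\log N.
\]
Note that $\gamma(1+\theta)=1/d$ and $2\gamma<1/d$.

We use a small parameter $\eta>0$, and $N$ is always large depending on $\eta$. Constants $c,C$ may depend on $d,\lambda,\sigma,\kappa,f,\rho_0,g$, but \emph{not on $\eta$}. Constants $c_\eta,C_\eta$ may also depend on $\eta$. None depends on $N$ or $\alpha$. Let $r_0$ be a sufficiently small constant multiple of $\eta$, let $J=\lceil(d+2)/r_0\rceil$ and $r_1=r_0/\sqrt{2J}$, and define
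\begin{gather*}
\nn(t,r)=\#\{i:|z^i_t|\le r\},\qquad n_t=\nn(t,r_1),\qquad\zeta_t=(1+n_t)^{-1/d},\\
\tau=\inf\{t\ge1:|u_t|>r_0\}.
\end{gather*}

\noindent\textbf{Conventions.}
All times below are at most $\exp(N^{\eta/2})$. A statement holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $\exp(-N^{c_\eta})$, uniformly in $\alpha$ and in its deterministic parameters. An implication fails when its hypothesis holds and its conclusion does not.

When a hypothesis includes a bound on $|u|$, we may assume, in estimating particle positions, that this bound holds surely. Indeed, project $u_t$ onto the ball in question and solve the linear equations \eqref{Y} with this input and the same noise. The new particles coincide with the true ones for as long as the bound holds. We call this \emph{truncation}. The formula for $\mm_t$ is only applied to the true particles.

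We also use the inequality
\begin{equation}\label{Bern}
\PP(\sup|M|\ge x)\le2e^{-x^2/(2v)}
\end{equation}
for a continuous martingale started at $0$ with quadratic variation at most $v$. In particular, if $|u|\le1$, a given particle travels a distance $r$ inside $\{|z|\le1\}$, during a given time interval of length $h\le cr$, with probability at most $Ce^{-cr^2/h}$.

\medskip
The particles are dependent through $u$. Their noises are orthogonal, however, and this suffices for Chernoff bounds.

\begin{lemma}\label{lem:Ch}
Let $P^1,\dots,P^N$ be continuous $[0,1]$-valued semimartingales on $[s,t]$ with zero pairwise covariations. Let $S=\sum_iP^i$ and $x>0$. If the $P^i$ are submartingales, then $\PP(\inf S\le\frac12S_s-x)\le e^{-x}$. If they are supermartingales, then $\PP(\sup S\ge2S_s+2x)\le e^{-x}$.
\end{lemma}

\begin{proof}
In the first case, It\^o's product rule shows that $\prod_i(1-P^i/2)$ is a supermartingale. It lies between $e^{-S}$ and $e^{-S/2}$. In the second case, $\prod_i(1+P^i)$ is a supermartingale lying between $e^{S/2}$ and $e^S$. The maximal inequality for positive supermartingales gives both claims.
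\end{proof}

The next lemma contains the Laplace principle and the initial phase.

\begin{lemma}\label{lem:start}
The following hold w.o.p.
\begin{enumerate}
\item $|u|\le C$ on $[0,2]$, $\tau\ge2$, and $n_1,n_2\ge c_\eta N$.
\item For all $t\le\tau$, the point $\mm_t$ is within $N^{-2}$ of the convex hull of the particles with $f(X^i_t)\le\min_jf(X^j_t)+N^{2\eta}/\alpha$. In particular, if $\min_i|z^i_t|\le r\le c$, then
\begin{equation}\label{Lap}
|u_t|\le C(r+N^{2\eta}\alpha^{-1/q})+N^{-2}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tau'=\inf\{t:|u_t|>N\}$. Before $\tau'$ we have $\LL\sum_{i,k}\la Y^i_k\ra\le CN^3$. Optional stopping and Markov's inequality show that w.o.p.\ $\max_i|z^i_t|\le e^{N^\eta}$ for all $t\le\tau'\wedge\exp(N^{\eta/2})$. The particles left out in (2) have total normalized weight at most $Ne^{-N^{2\eta}}$. Together with Assumption \ref{assum}(1), this proves (2) with $\tau'$ in place of $\tau$. It remains to prove (1), which implies $\tau\le\tau'$.

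In case (a), put $x(t)=x^*$ and stop when $|u|\ge r_0$. In case (b), use the original space coordinates and stop when $\kappa|\mm|\ge a_0$. In that case let $x(t)$ move at constant speed from $x^0$ to $x^*$ during $[0,1]$ and stay at $x^*$ afterwards. Fix a small $r>0$. Before stopping, the diffusion coefficients are bounded above and below on the ball of radius $r$ around $x(t)$, and the drift is bounded there. With $y=|x-x(t)|^2/r^2\le1$, we get
\[
\LL(1-y)^3\ge(1-y)\big[c_ry-C_r(1-y)\big]\ge-\Lambda(1-y)^3
\]
for some $\Lambda=\Lambda(r)>0$. Hence $e^{-\Lambda(2-t)}(1-y)_+^3$, evaluated along each particle and stopped, is a submartingale. Since $x(0)\in\supp\rho_0$, Hoeffding's inequality and Lemma \ref{lem:Ch} show that w.o.p.\ a fixed positive fraction of the particles is within $r$ of $x(t)$, for every $t\le2$ up to the stopping time.

In case (a), \eqref{Lap} then gives $|u|<r_0$ if $r$ is small. In case (b), assertion (2) gives $|\mm|\le R_0+o(1)$, so $\kappa|\mm|<a_0$. Thus there is no stopping in $[0,2]$. On $[1,2]$ we have $x(t)=x^*$ in both cases. So (1) follows from \eqref{Lap}, with $r$ small compared with $r_1$.
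\end{proof}

We now show that the particles near $x^*$ are evenly spread at all small scales.

\begin{lemma}\label{lem:local}
For each choice of $s,t,r$ as below, the following hold w.o.p.
\begin{enumerate}
\item Let $s\ge1$, $t\in[s+1,s+3]$ and $r\in[1/N,r_1]$. If $t\le\tau$, then
\[
\nn(t,r)\ge N^{-\eta}r^dn_s-N^\eta.
\]
\item Let $t\ge2$, $s\in[t+1,t+2]$ and $r\in[1/N,1/L]$. If $s\le\tau$, then
\[
\nn(t,r)\le N^{3\eta}(1+r^dn_s).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Truncate so that $|u|\le r_0$. On $\{|z|\le r_0\}$ the drift is bounded, and the squared diffusion coefficients lie in $[1-5r_0,1+5r_0]$. Put $\mu_\pm=d/2\pm\eta/4$.

(1) Let $\vartheta=1-6r_0$ and $\hat r=r/\sqrt{2J}$. For $v\le t$, define
\begin{gather*}
p=\min\{\hat r^2+\vartheta(t-v),\,r_1^2\},\qquad y=\frac{|z|^2}{2Jp},\\
E=e^{-\mu_+(t-v)/r_1^2}\,(\hat r^2/p)^{\mu_+},\qquad\phi(v,z)=E\,(1-y)_+^J.
\end{gather*}
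Then $0\le\phi\le1$, and $\phi$ vanishes for $|z|\ge r_0$. In both regimes of $p$ we have $p/r_1^2-p'\ge\vartheta$ and $p'\ge-\vartheta$. Therefore, for $y<1$,
\begin{align*}
\frac{p\,\LL\phi}{E(1-y)^{J-2}}
&\ge\vartheta\mu_+(1-y)^2-\vartheta Jy+(1-5r_0)(J-1)y-\frac d2-Cr_0\\
&\ge\Big(\vartheta\mu_+-\frac d2-Cr_0\Big)+(r_0J-1-2\mu_+)\,y\ \ge\ 0,
\end{align*}
by the choice of $r_0$ and $J$. At time $t$, $\phi$ is supported in $\{|z|\le r\}$. At time $s$ we have $p=r_1^2$, so that $\phi\ge c_\eta r^{2\mu_+}\ge c_\eta N^{-\eta/2}r^d$ on $\{|z|\le r_1\}$. Apply Lemma \ref{lem:Ch}.

(2) For $v\in[t-L^{-2},t]$, let $p=r^2+(1+5r_0)(t-v)$ and $\psi=(r^2/p)^{\mu_-}e^{-|z|^2/(2p)}$. On $\{|z|\le r_0\}$,
\[
p\,\LL\psi/\psi\le(1+5r_0)\mu_--\frac d2+Cr_0\le0.
\]
Let $\omega$ be a smooth cutoff, equal to $1$ for $|z|\le r_1/2$ and to $0$ for $|z|\ge r_1$. Since $p\le3L^{-2}$, the terms of $\LL(\omega\psi)$ containing derivatives of $\omega$ are at most $C_\eta N^2e^{-c_\eta L^2}\le1/N$. So $\frac12(\omega\psi+(t-v)/N)$ is a $[0,1]$-valued supermartingale along each particle. By Lemma \ref{lem:Ch}, w.o.p.
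\[
\nn(t,r)\le C(rL)^{2\mu_-}\,n_{t-L^{-2}}+N^\eta.
\]
Finally $(rL)^{2\mu_-}\le L^dN^{\eta/2}r^d$, and (1) with radius $r_1$ gives $n_{t-L^{-2}}\le C_\eta N^\eta(n_s+N^\eta)$.
\end{proof}

\begin{lemma}\label{lem:u}
For each integer $j\ge1$, the following holds w.o.p. If $\tau\ge j+1$ and $\zeta_j\le N^{-g/2}$, then $\tau\ge j+2$ and
\[
|u_t|\le N^{4\eta}(\zeta_j+\alpha^{-1/q})\qquad\text{for all }t\in[j+1,j+2].
\]
\end{lemma}

\begin{proof}
The radius $r=N^{3\eta}\zeta_j$ takes at most $N+1$ values. By Lemma \ref{lem:local}(1), some particle satisfies $|z^i_t|\le r$ at each $t\in[j+1,j+2]\cap N^{-3}\mathbb Z$ with $t\le\tau$. By \eqref{Bern} and $r\ge1/N$, w.o.p.\ all such particles remain in $\{|z|\le2r\}$ until the next grid time or until $\tau$. Thus \eqref{Lap} gives the bound up to time $(j+2)\wedge\tau$. The bound is smaller than $r_0$, so $\tau\ge j+2$ by continuity.
\end{proof}

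The next lemma counts the particles that reach $x^*$ along a prescribed path in logarithmic coordinates.

\begin{lemma}\label{lem:path}
Let $1\le t-s\le CL$ and $H\ge1$. Let $\xi:[s,t]\to(-\infty,0]$ be $C$-Lipschitz with $\xi(t)=0$, and put $I(\xi)=\frac12\int_s^t(\xi'+\nu)^2\,\rd v$. Let $n$ be the number of particles such that $e^{\xi(s)-1}\le Y^i_{s,k}\le e^{\xi(s)+H}$ for all $k$. Then w.o.p., if $|u_v|\le N^{-2\eta}e^{\xi(v)}$ on $[s,t]$,
\[
n_t\ge N^{-\eta}\exp\Big(-dI(\xi)-\frac{dH^2}{t-s}\Big)\,n-N^\eta.
\]
\end{lemma}

\begin{proof}
Truncate $u$, condition on $\FF_s$, and consider these $n$ particles. As long as $Y^i_{v,k}\ge N^{-\eta}e^{\xi(v)}$, the ratio $\beta=1-u_k/Y^i_k$ is within $N^{-\eta}$ of $1$, and
\[
\rd\log Y^i_k=-(\lambda\beta+\tfrac12\beta^2)\,\rd v+\beta\,\rd W^i_k.
\]
By \eqref{Bern}, w.o.p.\ $\log Y^i_{v,k}$ stays during this time within $N^{-\eta/2}$ of
\[
\Gamma^{ik}_v=\log Y^i_{s,k}-\nu(v-s)+W^i_{v,k}-W^i_{s,k}.
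\]

Add to $\xi$ an affine function so as to obtain a path $\xi_{ik}$ from $\log Y^i_{s,k}$ to $0$. Then $\xi_{ik}\ge\xi-1$. Since $0\le\int_s^t(\xi'+\nu)\le C(t-s)$, expanding the square gives $I(\xi_{ik})\le I(\xi)+C+H^2/(t-s)$. Let $E_i$ be the event that, for all $k$,
\[
\sup_{[s,t]}|\Gamma^{ik}-\xi_{ik}|\le L^{2/3}\qquad\text{and}\qquad|\Gamma^{ik}_t|\le r_1/(4d).
\]
These events are independent. Each coordinate condition asks a Brownian path to lie in a translate of a symmetric set whose Wiener measure is at least $c_\eta L^{-1/2}$. The Cameron--Martin formula and Jensen's inequality give
\[
\PP(E_i\mid\FF_s)\ge\prod_k\big(c_\eta L^{-1/2}e^{-I(\xi_{ik})}\big).
\]
On $E_i$, the comparison with $\Gamma^{ik}$ prevents $Y^i_k$ from reaching $N^{-\eta}e^\xi$, and it yields $|z^i_t|\le r_1$. Chernoff's bound completes the proof.
\end{proof}

Take $\xi=0$ and $H=1$. For integers $j\le j'\le j+CL$ we obtain that, w.o.p.,
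\begin{equation}\label{surv}
|u|\le N^{-2\eta}\ \text{on }[j,j']\qquad\Longrightarrow\qquad\zeta_{j'}\le N^{3\eta}e^{\chi(j'-j)}\zeta_j.
\end{equation}

We come to the main step. If about $\zeta^{-d}$ particles are near $x^*$, then the fluctuations of the consensus point push many particles a distance $\zeta$ from $\kappa x^*$ towards $x^*$, in all coordinates at once. Put $\nu'=\nu-\eta$ and $\Delta=\lceil\eta L\rceil$.

\begin{proposition}\label{prop:regen}
For every $K\ge1$ there is $K'$, independent of $\eta$, with the following property for all small $\eta$. Let $\zeta\in[N^{-g_1},N^{-g/2}]$, and let $s$ be an integer with $\zeta e^{\nu's}\ge1$. Then w.o.p., if $\tau\ge s+1$ and
\begin{align}
N^{-K\eta}\zeta\le\zeta_j&\le N^{K\eta}\zeta&&\text{for all integers }j\in[s-\Delta-1,s+1],\label{hyp1}\\
|u_v|&\le N^{K\eta}\zeta e^{\nu'(s-v)}&&\text{for all }v\in[0,s],\label{hyp2}
\end{align}
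we have $\sup_{[s-\Delta,s]}|u|\ge N^{-K'\eta}\zeta$, and at least $N^{1-K'\eta}$ particles satisfy
\[
N^{K\eta}\zeta\le Y^i_{s,k}\le N^{K'\eta}\zeta\qquad\text{for all }k.
\]
\end{proposition}

\begin{proof}
In this proof $C$ may depend on $K$. Let $s'=s-\Delta$. It is large, because $s\ge gL/(2\nu)$.

\smallskip\emph{Step 1: half of the swarm is close to $\kappa x^*$ at time $s'$.}
Let $w_v$ be the right-hand side of \eqref{hyp2}, and truncate accordingly. The process $Q=Y^i_k/w$ satisfies
\[
\rd Q=\big[(\tfrac12-\eta)Q+\lambda\tilde u\big]\rd v+(Q-\tilde u)\,\rd W^i_k,\qquad\tilde u=u_k/w\in[-1,1].
\]
Thus $\LL\la Q\ra^\eta/\la Q\ra^\eta\to-\eta^2/2$ as $|Q|\to\infty$, uniformly in $\tilde u$. Consequently $V^i=\sum_k\la Y^i_k/w\ra^\eta$ satisfies $\LL V^i\le-\frac14\eta^2(V^i-C_\eta)$, and
\[
P^i_v=1\wedge N^{-\eta^2}\big[C_\eta+e^{-\eta^2(s'-v)/4}(V^i_v-C_\eta)\big]
\]
is a $[0,1]$-valued supermartingale on $[0,s']$. Since $w_0\ge1$, the i.i.d.\ variables $P^i_0$ have mean $o(1)$. By Hoeffding's inequality and Lemma \ref{lem:Ch}, w.o.p.\ $\sum_iP^i_{s'}\le N/2$. So at least $N/2$ particles satisfy
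\begin{equation}\label{core}
\max_k|Y^i_{s',k}|\le N^\eta w_{s'}\le N^{C\eta}\zeta.
\end{equation}

\smallskip\emph{Step 2: the consensus point fluctuates in both directions.}
Divide $[s',s]$ into \emph{cells} of length $1/\lceil L\rceil$. We claim that there are $c_0\in(0,1)$, independent of $\eta$, and $\zeta_-=N^{-C\eta}\zeta$ such that w.o.p., for every cell $\mathcal C$, every $k$ and both signs,
\begin{equation}\label{fluct}
\big|\{v\in\mathcal C:\pm u_{v,k}\ge\zeta_-\}\big|\ge c_0|\mathcal C|.
\end{equation}
This includes the lower bound on $\sup|u|$.

Let $h=\zeta^2N^{g/4}\le N^{-3g/4}$. Fill the cell, up to a remainder shorter than $h$, with consecutive blocks $[t,t+h]$. There are at least $N^{g/2}$ of them. Since $\sqrt h/\zeta=N^{g/8}$, Lemma \ref{lem:local} and \eqref{hyp1} give, at the start of every block,
\begin{equation}\label{counts}
\nn(t,\sqrt h)\ge N^{-C\eta}(\sqrt h/\zeta)^d,\qquad\nn(t,L\sqrt h)\le N^{C\eta}(\sqrt h/\zeta)^d.
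\end{equation}

Work with the truncated system, for which $|u|\le\sqrt h$ on $[s',s]$. Condition on $\FF_t$, suppose that \eqref{counts} holds, and fix $v\in[h/2,h]$. Let
\[
\mathcal I=\{i:|z^i_t|\le L\sqrt h\},\qquad\tilde z^i=z^i_t+W^i_{t+v}-W^i_t\quad(i\in\mathcal I).
\]
On $\{|z|\le2L\sqrt h\}$ the diffusion coefficients are $1+O(L\sqrt h)$. By \eqref{Bern}, outside an event of conditional probability $CNe^{-cL^2}$,
\begin{equation}\label{freeze}
|z^i_{t+v}-\tilde z^i|\le L^2h\quad(i\in\mathcal I),\qquad|z^i_{t+v}|\ge\tfrac12L\sqrt h\quad(i\notin\mathcal I).
\end{equation}
The $\tilde z^i$ are independent Gaussian vectors. Call their densities $\varphi_i$, and define $\varrho$ by $\varrho^{-d}=\sum_{i\in\mathcal I}\varphi_i(0)$. By \eqref{counts}, $N^{-C\eta}\zeta\le\varrho\le N^{C\eta}\zeta$. For small $\eta$ it follows that
\[
L^2h=o(\varrho),\qquad\varrho=o(\sqrt h/L).
\]
The second relation gives $\varphi_i(x)=(1+o(1))\varphi_i(0)$, uniformly for $|x|\le\varrho$ and $i\in\mathcal I$.

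Fix $a\in(0,\frac14)$ so small that a ball of radius $a$ has volume at most $\frac14$, and that $c_2(2a^2)^q\le\frac12c_1(a/2)^q$. With $\mathbf e_k$ the $k$-th basis vector, consider the balls
\[
\mathcal B_1=B(0,a\varrho)\ \supset\ \mathcal B_2=B(\pm a^2\varrho\,\mathbf e_k,\ a^2\varrho/4).
\]
The probability that one $\tilde z^i$ lies in $\mathcal B_2$ and all the others lie outside $\mathcal B_1$ is at least
\[
\Big(\sum_{i\in\mathcal I}\int_{\mathcal B_2}\varphi_i\Big)\Big(1-\sum_{i\in\mathcal I}\int_{\mathcal B_1}\varphi_i\Big)\ge c.
\]
By \eqref{freeze}, the following configuration therefore occurs at time $t+v$ with conditional probability at least $c/2$:
\begin{equation}\label{config}
\begin{gathered}
\text{one $z^i$ is within $a^2\varrho/3$ of $\pm a^2\varrho\,\mathbf e_k$,}\\
\text{and all the others satisfy $|z^j|\ge a\varrho/2$.}
\end{gathered}
\end{equation}

To each block attach the fraction of $v\in[h/2,h]$ for which \eqref{config} occurs, or the number $1$ if \eqref{counts} fails. These variables lie in $[0,1]$, and each has conditional mean at least $c/2$ given the past at the start of its block. By Azuma's inequality their average over the cell is at least $c/4$ w.o.p.

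Return to the true system. In configuration \eqref{config}, the value of $f$ at the distinguished particle is lower than all the other values by at least $c\varrho^q$. This exceeds $N^{2\eta}/\alpha$, because $\varrho\ge N^{-g_1-C\eta}$, $\alpha\ge N^{2qg}$ and $g_1<2g$. By Lemma \ref{lem:start}(2), $\mm$ is within $N^{-2}$ of that particle. Hence $\pm u_k\ge\kappa a^2\varrho/2\ge\zeta_-$, which proves \eqref{fluct}.

\smallskip\emph{Step 3: many particles leave.}
On $[s',s]$, let $Z=\arsinh(Y^i_k/\zeta_-)$. Then
\[
\rd Z=\beta\,\rd W^i_k-(\lambda\beta+\tfrac12\beta^2\tanh Z)\,\rd v,\qquad\beta=\frac{\sinh Z-u_k/\zeta_-}{\cosh Z}.
\]
The drift is at most $\beta^2+\lambda^2$ in absolute value. Put $A_v=\int_{s'}^v\beta^2$, and extend $\beta$ by $1$ after time $s$. The $Nd$ martingales $\int_{s'}\beta\,\rd W^i_k$ are pairwise orthogonal and have infinite total quadratic variation. By Knight's theorem \cite[Theorem V.1.9]{RY}, they can be written as $\mathsf B^{ik}(A_v)$, each with its own clock, where the $\mathsf B^{ik}$ are \emph{independent} Brownian motions. The same holds conditionally on $\FF_{s'}$.

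Choose $K_1$, independent of $\eta$, so that $H=K_1\Delta$ satisfies $\zeta_-\sinh H\ge N^\eta w_{s'}$. Then $|Z_{s'}|\le H$ for the particles in \eqref{core}. Moreover, $Z_v\ge H$ implies $Y^i_{v,k}\ge w_{s'}\ge|u_v|$, and so $|\beta|\le2$. Choose $M$ with
\[
(M-1)c_0/4\ge2K_1+\lambda^2+1.
\]
Call a particle in \eqref{core} \emph{selected} if $|\mathsf B^{ik}(x)-Mx|\le\frac1{20}$ for all $x\le6\Delta$ and all $k$. By the Cameron--Martin formula and the Brownian small-ball estimate, this has probability at least $e^{-C\Delta}$, independently over the particles. So w.o.p.\ at least $N^{1-C\eta}$ particles are selected.

Consider a coordinate of a selected particle. For $s'\le v'\le v\le s$ with $A_v\le6\Delta$,
\begin{equation}\label{tube}
\big|Z_v-Z_{v'}-M(A_v-A_{v'})\big|\le(A_v-A_{v'})+\lambda^2(v-v')+\tfrac1{10}.
\end{equation}
By the choice of $M$, we have $Z_v\ge H$ whenever $c_0\Delta/4\le A_v\le6\Delta$. In that range the clock has speed at most $4$. Hence $A_s\le5\Delta$, and \eqref{tube} holds throughout $[s',s]$.

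We check that the clock advances by at least $c_0|\mathcal C|/4$ in every cell. This is clear if it advances by more than $|\mathcal C|$. Otherwise, \eqref{tube} shows that $Z$ oscillates by at most $\frac15$ on $\mathcal C$. Then either $Z\ge-\frac15$ on the whole cell, or $Z\le\frac15$ on the whole cell. In the first case $\beta\ge\frac12$ whenever $u_k\le-\zeta_-$. In the second case $\beta\le-\frac12$ whenever $u_k\ge\zeta_-$. In both cases \eqref{fluct} gives the claim.

Thus $c_0\Delta/4\le A_s\le5\Delta$, and $H\le Z_s\le C\Delta$ by \eqref{tube}. This gives the required bounds on $Y^i_{s,k}$.
\end{proof}

We can now state the main result, in the original variables.

\begin{theorem}\label{thm:main}
Let Assumption \ref{assum} hold, let $\lambda,\sigma>0$, and let $\gamma$ be given by \eqref{gamma}. For every $g\in(0,\gamma]$ and $\varepsilon>0$ there are $b,C,N_0>0$ such that the following hold for all $N\ge N_0$, with $t_0=2/\sigma^2$ and $T_N=\exp(N^b)$.
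\begin{enumerate}
\item For every $\alpha\ge N^{2qg}$,
\begin{equation}\label{up}
\PP\Big(\sup_{t_0\le t\le T_N}|\mm_t-x^*|\le N^{-g+\varepsilon}\Big)\ge1-e^{-N^b},
\end{equation}
and, for all $t\le T_N$,
\begin{equation}\label{output}
\EE\Big[1\wedge\frac1N\sum_{i\in[N]}\big|\kappa^{-1}X^i_t-x^*\big|\Big]\le Ce^{-\lambda t}+N^{-g+\varepsilon}.
\end{equation}
\item For every $\alpha\ge N^{q/d}$,
\begin{equation}\label{low}
\PP\Big(\sup_{t_0\le t\le C\log N}|\mm_t-x^*|\ge N^{-\gamma-\varepsilon}\Big)\ge1-N^{-b}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
Since $2\gamma<1/d$, both parts apply with $g=\gamma$ when $\alpha\ge N^{q/d}$. The experiment of \cite{HK} uses the Ackley function with $d=q=1$, a Gaussian $\rho_0$, $\lambda=1$, $\sigma=2$ and $\alpha=N^3$. This regime is covered, with $\gamma=16/49$. The theorem is asymptotic in $N$ and concerns continuous time. It makes no claim for fixed $\alpha$ as $N\to\infty$.
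\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For each integer $T\le T_N+3$, the argument below invokes the preceding statements with parameters taken from a deterministic set of size $N^C$. Indeed, these parameters are determined by integer times within $CL$ of $T$ and by particle counts. Choose $b$ small. By a union bound, all these statements hold simultaneously on an event $\Omega_N$ of probability at least $1-e^{-N^b}$. On $\Omega_N$ we argue deterministically, so the times we select need not be stopping times.

\smallskip\emph{Step 1: proof of \eqref{up}.}
We show that for $T\ge3$,
\begin{equation}\label{ind}
\zeta_j\le N^{-g_1/2}\ \text{ for }1\le j<T\qquad\Longrightarrow\qquad\zeta_T\le N^{-g+C\eta}.
\end{equation}
We have $\zeta_1,\zeta_2\le C_\eta N^{-1/d}$ and $g_1/2<g$. For small $\eta$, induction then gives $\zeta_j\le N^{-g+C\eta}$ for all $j$, and Lemma \ref{lem:u} gives \eqref{up}.

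Assume the hypothesis of \eqref{ind}. By Lemma \ref{lem:u}, $\tau\ge T+1$ and $|u|\le N^{-g/2}$ on $[2,T+1]$. So \eqref{surv} is available there. If $\chi T\le g\theta L$, it gives
\[
\zeta_T\le C_\eta N^{3\eta+g\theta-1/d}\le N^{-g+4\eta}.
\]
Suppose from now on that $\chi T>g\theta L$, and put $T_0=T-\lceil2gL/\theta\rceil$. We shall use the identities
\begin{equation}\label{ident}
\chi\,\frac{2g}\theta=g_1-g,\qquad g_1+\nu\,\frac{2g}\theta=2g,\qquad\nu\Big(\frac{g\theta}\chi-\frac{2g}\theta\Big)=(3+\nu)g_1.
\end{equation}
If $\zeta_{T_0}\le N^{-g_1}$, then \eqref{surv} and the first identity give $\zeta_T\le N^{-g+4\eta}$.

There remains the case $\zeta_{T_0}>N^{-g_1}$, in which new particles must be brought to $x^*$. Let $S$ maximize $\zeta_je^{\nu'j}$ over the integers $1\le j\le T_0$. Put $\zeta=\zeta_S$ and $w=\zeta e^{-\nu'(T_0-S)}$. Then
\[
N^{-g_1}\le\zeta_{T_0}\le w\le\zeta\le N^{-g_1/2},
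\]
and in particular $T-S\le CL$. Define the piecewise affine path
\[
\xi_0(v)=\begin{cases}\log w+\nu'(T_0-v),&0\le v\le T_0,\\[1mm]\dfrac{T-v}{T-T_0}\,\log w,&T_0\le v\le T.\end{cases}
\]
For $j\le T_0$ we have $\zeta_j\le e^{\xi_0(j)}$ by the choice of $S$. On $[T_0,T]$ the slope of $\xi_0$ is at least
\[
\frac{g_1\theta}{4g}-o(1)=\frac{\nu(1+\nu)}2-o(1)>\chi.
\]
So \eqref{surv} gives $\zeta_j\le N^{3\eta}e^{\xi_0(j)}$ for $T_0\le j\le T$. Also $\alpha^{-1/q}\le w\le e^{\xi_0}$, and $e^{\xi_0}\ge N^{g_1}$ on $[0,2]$ by the third identity in \eqref{ident}. Lemmas \ref{lem:start} and \ref{lem:u} now yield
\begin{equation}\label{env}
|u_v|\le N^{8\eta}e^{\xi_0(v)}\qquad\text{for }0\le v\le T.
\end{equation}

We apply Proposition \ref{prop:regen} with $s=S-1$ and $K=11+\nu+\chi$. We have $\zeta e^{\nu's}=e^{\xi_0(1)}\ge1$. The upper bound in \eqref{hyp1} follows from the choice of $S$, and the lower bound from \eqref{surv} with $j'=S$. Hypothesis \eqref{hyp2} follows from \eqref{env}. Put
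\[
\xi=\min\{0,\ \xi_0+10\eta L\}\ \text{ on }[s,T],\qquad H=K'\eta L.
\]
The proposition provides $N^{1-K'\eta}$ particles with $\log Y^i_{s,k}\in[\xi(s),\xi(s)+H]$ for all $k$. By \eqref{env} and $|u|\le N^{-g/2}$, we have $|u|\le N^{-2\eta}e^\xi$ on $[s,T]$.

On $[s,T_0]$ we have $\xi'+\nu=\eta$. On $[T_0,T]$ we have $0\le\xi'\le g_1L/(T-T_0)$. By the second identity in \eqref{ident},
\[
I(\xi)\le C\eta^2L+\frac{(g_1L+\nu(T-T_0))^2}{2(T-T_0)}\le(g\theta+C\eta)L.
\]
Also $H^2/(T-s)\le C\eta L$. Lemma \ref{lem:path} and $dg(1+\theta)\le1$ give
\[
n_T\ge N^{1-dg\theta-C\eta}-N^\eta\ge\tfrac12N^{dg-C\eta}.
\]
This proves \eqref{ind}.

\smallskip\emph{Step 2: proof of \eqref{output}.}
Let $\bar u=N^{-g+C\eta}$ be the bound on $|u|$ just obtained. Suppose that a real It\^o process $y$ has drift $-\lambda(y-u_k)$, and diffusion coefficient at most $|y|+\bar u$ in absolute value. While $|u|\le\bar u$, the function $\phi=\sqrt{y^2+\bar u^2}$ satisfies
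\begin{equation}\label{L1}
\LL\phi\le-\lambda\phi+(2\lambda+1)\bar u.
\end{equation}
Take $y=Y^i_k$, with $u$ truncated at $C$ on $[0,2]$ and at $\bar u$ afterwards. The truncated particles have bounded moments on $[0,2]$. Hence $\EE[|Y^i_t|;\Omega_N]\le Ce^{-\lambda t}+C\bar u$, and \eqref{output} follows.

\smallskip\emph{Step 3: proof of \eqref{low}.}
Take $g=\gamma$ and $T=\lceil\gamma\theta L/\chi\rceil$. Since $\alpha^{-1/q}\le N^{-1/d}$, Lemma \ref{lem:u} and \eqref{surv} give on $\Omega_N$
\[
|u_v|\le w_v:=N^{8\eta-1/d}e^{\chi v}\quad(2\le v\le T),\qquad w_T\le CN^{8\eta-\gamma}.
\]
Truncate accordingly, and at $C$ on $[0,2]$. Fix a particle and write $Y_k=G_k+R_k$, where
\[
G_{v,k}=Y_{2,k}\exp\big(W_{v,k}-W_{2,k}-\nu(v-2)\big)
\]
and $R_k$ solves \eqref{Y} with $R_{2,k}=0$. The process $e^{\chi v}|G_{v,k}|^\nu$ is a martingale. For $Q=R_k/w$, as $|Q|\to\infty$,
\[
\frac{\LL\la Q\ra^\theta}{\la Q\ra^\theta}\longrightarrow-\theta(\lambda+\chi)+\frac{\theta(\theta-1)}2=0,
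\]
uniformly in the input. So $\LL\la Q\ra^\theta\le\eta(\la Q\ra^\theta+C_\eta)$, and
\[
\Psi_{v,k}=e^{-\chi(T-v)}|G_{v,k}|^\nu+w_T^\theta\,e^{\eta(T-v)}\big(\la R_{v,k}/w_v\ra^\theta+C_\eta\big)
\]
is a positive supermartingale. These processes are orthogonal for different $k$, so their product is a supermartingale too. We have $\Psi_{2,k}\le N^{-\gamma\theta+C\eta}(1+|Y_{2,k}|^\nu)$, and $\Psi_{T,k}\ge c$ when $|z_T|\le r_1$. Summing over the particles,
\[
\EE[n_T;\Omega_N]\le N^{1-d\gamma\theta+C\eta}=N^{d\gamma+C\eta}.
\]
Thus, with probability at least $1-2N^{-\eta}$, the event $\Omega_N$ occurs and $\zeta_T\ge N^{-\gamma-C\eta}$.

On this event Proposition \ref{prop:regen} applies with $s=T-1$, $\zeta=N^{-\gamma}$ and a large constant $K$. The lower bound in \eqref{hyp1} comes from \eqref{surv} with $j'=T$. The upper bound and \eqref{hyp2} come from Step 1 and from $\zeta e^{\nu'(s-2)}\ge N^\gamma$. We conclude that $\sup_{[2,T]}|u|\ge N^{-\gamma-K'\eta}$, which is \eqref{low}.
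\end{proof}

At zero temperature the mean-field consensus point is $x^*$, and the mean-field dynamics reads
\[
\rd\OX^i_t=-\lambda(\OX^i_t-\kappa x^*)\,\rd t+\sigma D(\OX^i_t-\kappa x^*)\,\rd B^i_t,\qquad\OX^i_0=X^i_0.
\]
The synchronous coupling error has exponent $\gamma$, in place of the Monte Carlo exponent $\frac12$ found in \cite{HK} for small $\kappa$ at fixed temperature.

\begin{corollary}\label{cor:MF}
In addition to Assumption \ref{assum}, suppose that $\rho_0(B(x^*,r))\ge cr^d$ for $r\le1$. For every $\varepsilon>0$ there is $b>0$ such that, for all large $N$ and all $\alpha\ge N^{q/d}$,
\[
N^{-\gamma-\varepsilon}\le\sup_{0\le t\le\exp(N^b)}\EE\big[1\wedge|X^i_t-\OX^i_t|\big]\le N^{-\gamma+\varepsilon}.
\]
\end{corollary}

\begin{proof}
We first improve the bound on $u$ during $[0,2]$. We are in case (a), so the proof of Lemma \ref{lem:start} gives $|u|\le r_0$ there. For $t\le2$, use the barrier of Lemma \ref{lem:local}(1) from time $0$, and write $p=p(0)$. Initially the barrier is at least $c_\eta(\hat r^2/p)^{\mu_+}$ on $\{|z|\le\sqrt p\}$. W.o.p.\ this ball contains at least $cNp^{d/2}-N^{\eta/2}$ particles. Hence $\nn(t,r)\ge N^{1-\eta}r^d-N^\eta$, and the proof of Lemma \ref{lem:u} gives $|u|\le N^{5\eta-1/d}$ on $[0,2]$. The upper bound now follows from \eqref{L1}, applied from time $0$ to $y=X^i_k-\OX^i_k$ and stopped when $|u|$ exceeds $\bar u$.

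For the lower bound, take $s$ as in Step 3 above. Proposition \ref{prop:regen} and exchangeability give $\PP(Y^i_{s,1}\ge N^{-\gamma})\ge\frac12N^{-K'\eta}$. On the other hand, Markov's inequality for the $\nu$-th moment gives
\[
\PP\big(|\OX^i_{s,1}-\kappa x^*_1|\ge N^{-2\gamma}\big)\le CN^{2\gamma\nu}e^{-\chi s}\le CN^{-\gamma\nu^2}.
\]
For small $\eta$, the expected error at time $s$ is therefore at least $cN^{-\gamma-K'\eta}$.
\end{proof}

\section{Lifetime of the swarm}

We finally show that the horizon in Theorem \ref{thm:main} cannot be infinite. We return to the original variables and use the growth condition of \cite{HK}.

\begin{theorem}\label{thm:life}
Let $f$ be locally Lipschitz, and suppose that for some positive constants $\ell,c_\ell,C_\ell,c_u,C_u$,
\[
c_\ell|x|^\ell-C_\ell\le f(x)-\min f\le c_u|x|^\ell+C_u\qquad\text{for all }x.
\]
Suppose that $\kappa^\ell c_u<c_\ell$, $\lambda\ge\sigma^2$, and $\rho_0$ has a finite second moment. Then for every $N\ge2$ and $\alpha\ge1$, all the particles of \eqref{CBO} converge to $0$ almost surely. Moreover, there is $C$ independent of $N$ and $\alpha$ such that
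\[
\PP\Big(\sup_{t\ge T}\max_i|X^i_t|>\frac1N\Big)\le\frac C{N^2}\qquad\text{for }T=\exp\big(CN\log^2(\alpha N)\big).
\]
\end{theorem}

\begin{proof}
Let $V=\frac1N\sum_i|X^i|^2$. From $2x\cdot(x-y)=|x|^2-|y|^2+|x-y|^2$ and $\lambda\ge\sigma^2$ we get
\begin{equation}\label{LV}
\LL V\le-\lambda(V-\kappa^2|\mm|^2).
\end{equation}

\emph{Moment bound.} Choose $A$ with $(c_u/c_\ell)^{1/\ell}<A<1/\kappa$, and let $R=\min_i|X^i|\le\sqrt V$. A particle at a point $x$ with $|x|\ge\max\{AR,C\}$ satisfies $f(x)-\min_jf(X^j)\ge c|x|^\ell$. Its normalized weight is therefore at most $e^{-c|x|^\ell}$. Hence $|\mm|\le A\sqrt V+CN$, and \eqref{LV} gives $\sup_t\EE V_t\le CN^2$.

\emph{A trap.} Let $v_*=c(\alpha N)^{-3}$ with $c$ small. If $V\le v_*$, then $\max_i|X^i|\le\sqrt c/(\alpha N)$, and every normalized weight is at most $1/(\kappa N)$. Thus $|\mm|^2\le V/\kappa$ and $\LL V\le-\lambda(1-\kappa)V$. So $e^{\lambda(1-\kappa)t}V_t$, stopped when $V$ reaches $v_*$, is a supermartingale. Starting from $V\le v_*/N^2$, with probability at least $1-N^{-2}$ the process $V$ never reaches $v_*$ and tends to $0$.

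\emph{Reaching the trap.} Start from $V_0\le M$ with $M\ge1$, and replace $\lambda$ by $\lambda'=C\log(\alpha NM)$. Choose an even integer $p\le C\log N$ with $N^{1/p}\le\kappa^{-1/2}$, and let $U=\sum_{i,k}(X^i_k)^p$. Since $\mm_k^p\le\sum_i(X^i_k)^p$, H\"older's inequality shows that the drift of $U$ is at most
\[
\big(-\lambda'p(1-\sqrt\kappa)+2\sigma^2p^2\big)U\le-cp\lambda'U,
\]
provided the constant in $\lambda'$ is large. We have $U_0\le(NM)^{p/2}$ and $V\le d\,U^{2/p}$. So the modified system satisfies $V_1\le v_*/N^2$ with probability at least $\frac12$.

Changing $\lambda$ to $\lambda'$ is a Girsanov transformation in which each of the $Nd$ noises receives a drift of modulus $|\lambda'-\lambda|/\sigma$. Its density on $[0,1]$ has second moment $\exp(Nd(\lambda'-\lambda)^2/\sigma^2)$. By the Cauchy--Schwarz inequality, the original system satisfies $V_1\le v_*/N^2$ with probability at least
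\[
\pi_M=\exp\big(-CN\log^2(\alpha NM)\big).
\]

\emph{Conclusion.} By Fatou's lemma, $\liminf_jV_j<\infty$ almost surely along the integers. On $\{V_j\le M\}$, the conditional probability of convergence to $0$ is at least $\pi_M/2$. L\'evy's zero--one law gives almost sure convergence.

Now take $M=N^4$. By Markov's inequality, outside an event of probability $CN^{-2}$, at least $T/4$ of the integers $j\le T-1$ satisfy $V_j\le M$. The probability that the first $\lceil T/4\rceil$ such integers all fail to lead into the trap is at most $(1-\pi_M)^{T/4}\le N^{-2}$.
\end{proof}

\begin{remark}\label{rem:HK}
In \cite{HK} one has $|\mm|^2\le C_1V$ with $C_1>3$, and the moment bounds are proved for $\kappa<1/(2C_1)$. For $\delta=0$ and $\lambda\ge\sigma^2$, inequality \eqref{LV} then gives $\EE V_t\le e^{-\lambda t/2}\,\EE V_0$ for every $N$. In that range the output tends to $0$, wherever $x^*$ is.
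\end{remark}

For a translated Rastrigin function, $c_u/c_\ell$ can be taken arbitrarily close to $1$. If $\lambda\ge\sigma^2$, $x^*\in\supp\rho_0$ and no coordinate of $x^*$ vanishes, both theorems then apply for every $\kappa\in(0,1)$. When $\alpha$ is a fixed positive power of $N$, the swarm loses the minimizer, with high probability, at a time between $\exp(N^b)$ and $\exp(CN\log^2N)$.

For the algorithm of \cite{HK}, the results give the following rule under Assumption \ref{assum}. Keep $\lambda,\sigma,\kappa$ fixed, take $\delta=0$ and $\alpha\ge N^{2q\gamma}$, and stop at any deterministic time between $\gamma\lambda^{-1}\log N$ and $\exp(N^b)$. By \eqref{output}, the output $(\kappa N)^{-1}\sum_iX^i_t$ is then within $N^{-\gamma+\varepsilon}$ of $x^*$ with probability tending to one.

\begin{thebibliography}{99}

\bibitem{BEZ} E.~Bayraktar, I.~Ekren and H.~Zhou. Uniform-in-time weak propagation of chaos for consensus-based optimization. Preprint, 2025.

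\bibitem{BDP} P.~Bianchi, R.-A.~Dragomir and V.~Priser. Consensus-based optimization beyond finite-time analysis. arXiv:2509.12907.

\bibitem{BRV} S.~Bonandin, K.~Riedl and S.~Veneruso. Strong global convergence of the consensus-based optimization algorithm. arXiv:2512.10654.

\bibitem{CCTT} J.~A.~Carrillo, Y.-P.~Choi, C.~Totzeck and O.~Tse. An analytical framework for consensus-based global optimization method. \emph{Math. Models Methods Appl. Sci.} 28 (2018), 1037--1066.

\bibitem{CJLZ} J.~A.~Carrillo, S.~Jin, L.~Li and Y.~Zhu. A consensus-based global optimization method for high dimensional machine learning problems. \emph{ESAIM Control Optim. Calc. Var.} 27 (2021), S5.

\bibitem{CLS} Y.-P.~Choi, S.~Lee and S.~Song. A modified Consensus-Based Optimization model: consensus formation and uniform-in-time propagation of chaos. arXiv:2511.19116.

\bibitem{FHKM} M.~Fornasier, H.~Huang, J.~Klemenc and G.~Malaspina. From consensus-based optimization to evolution strategies: proof of global convergence. arXiv:2602.11677.

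\bibitem{FKR} M.~Fornasier, T.~Klock and K.~Riedl. Consensus-based optimization methods converge globally. \emph{SIAM J. Optim.} 34 (2024), 2973--3004.

\bibitem{GHKV} N.~Gerber, F.~Hoffmann, D.~Kim and U.~Vaes. Uniform-in-time propagation of chaos for Consensus-Based Optimization. arXiv:2505.08669.

\bibitem{GHV} N.~Gerber, F.~Hoffmann and U.~Vaes. Mean-field limits for Consensus-Based Optimization and Sampling. arXiv:2312.07373.

\bibitem{HHK} S.-Y.~Ha, F.~Hoffmann and D.~Kim. Uniform-in-time propagation of chaos for kinetic Consensus-Based Optimization. arXiv:2605.20697.

\bibitem{HHKK} M.~Herty, Y.~Huang, D.~Kalise and H.~Kouhkouh. A multiscale consensus-based algorithm for multi-level optimization. Preprint, 2024.

\bibitem{HKself} H.~Huang and H.~Kouhkouh. Self-interacting CBO: existence, uniqueness, and long-time convergence. arXiv:2411.10295.

\bibitem{HK} H.~Huang and H.~Kouhkouh. Uniform-in-time mean-field limit estimate for the Consensus-Based Optimization. arXiv:2411.03986.

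\bibitem{HKS} H.~Huang, H.~Kouhkouh and L.~Sun. Faithful global convergence for the rescaled Consensus-Based Optimization. arXiv:2503.08578.

\bibitem{KS} N.~V.~Krylov and M.~V.~Safonov. A certain property of solutions of parabolic equations with measurable coefficients. \emph{Math. USSR-Izv.} 16 (1981), 151--164.

\bibitem{PTTM} R.~Pinnau, C.~Totzeck, O.~Tse and S.~Martin. A consensus-based model for global optimization and its mean-field limit. \emph{Math. Models Methods Appl. Sci.} 27 (2017), 183--204.

\bibitem{RY} D.~Revuz and M.~Yor. \emph{Continuous Martingales and Brownian Motion}. Third edition, Springer, 1999.

\bibitem{Sun} L.~Sun. Regularization and full support for the CBO equation with measure initial data. arXiv:2610.35266.

\end{thebibliography}

\end{document}
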